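# Restricted Boltzmann Machines are as Hard as the Entropy of their Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Servedio proved that Restricted Boltzmann Machines (RBMs) with large weights are hard to evaluate or simulate, and suggested that smaller weights might explain the success of RBMs in practice. We determine how the complexity of both tasks depends on the size of the weights.

Give each visible unit $j$ an arbitrary budget $c_j\le 1$ for the sum of its squared weights, and let $H=\sum_j c_j\ln(e/c_j)$. We first show that every RBM within budget can be accurately evaluated and simulated in time $2^{O(H)}\mathrm{poly}(n)$. We then show that this is nearly optimal for *every* choice of budgets. Once $H$ exceeds a constant multiple of $\log n$, the budgets suffice to encode any 3-CNF formula with $H/\mathrm{polylog}(H)$ clauses.

For ordinary weight decay we locate the boundary of polynomial time exactly. Unless Clique is fixed-parameter tractable, any bound on $\sum_{ij}A_{ij}^2$ that tends to infinity, however slowly, makes both tasks intractable. This holds even for evaluation within a factor $\exp(n^{0.99})$ and simulation within total variation distance $1-1/n$.

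## 1. Introduction

An RBM with $m$ hidden and $n$ visible units has parameters $\theta=(A,a,b)$, where $A\in\mathbb R^{m\times n}$, $a\in\mathbb R^m$ and $b\in\mathbb R^n$. It gives $x\in\{-1,1\}^n$ the probability $\mathrm{RBM}_\theta(x)=f_\theta(x)/Z_\theta$, where

$$f_\theta(x)=\sum_{h\in\{-1,1\}^m}e^{a^Th+h^TAx+b^Tx},\qquad Z_\theta=\sum_x f_\theta(x).$$

Long and Servedio (2010) studied two tasks.

1. **Evaluation:** given $\theta$ and $x$, approximate $\mathrm{RBM}_\theta(x)$ within a multiplicative factor.
2. **Simulation:** given $\theta$, sample from a distribution close to $\mathrm{RBM}_\theta$ in total variation distance.

They showed that both are hard when individual weights may grow faster than $n$. They also called for a study of the properties that make RBMs tractable, small weights in particular. Training usually promotes small weights by penalizing a norm of $A$, or by capping the norm of the weights at each unit. We ask how much computation such constraints save.

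A *profile* is a vector $c\in[0,\infty)^n$. The matrix $A$ *obeys* $c$ if $\sum_iA_{ij}^2\le c_j$ for every $j$. The *entropy* of the profile is

$$H(c)=\sum_{j=1}^n\eta(c_j),\qquad \eta(t)=\begin{cases}t\ln(e/t)&0\le t\le1,\\ 1&t\ge1.\end{cases}$$

Our main result is that this one number governs the worst-case complexity of every profile. Theorem 1 solves both tasks in time $2^{O(H(c))}\mathrm{poly}(n)$, for arbitrary biases. Theorem 11 embeds satisfiability on $H(c)^{1-o(1)}$ clauses into any profile for which that running time is not already polynomial.

Entropy behaves differently from a norm. The profile with $\log n$ budgets equal to 1, and the rest zero, is tractable. Spreading the same total evenly over all units gives entropy of order $\log^2 n$, and the resulting profile is intractable under the Satisfiability Hypothesis (SH; see Section 2).

Our second result, Theorem 15, encodes $k$-Clique in an RBM whose squared weights sum to $O(k)$, however large the graph is. Together the results give the following thresholds for $n\times n$ matrices. Here $\|A\|_p$ is the entrywise $\ell_p$ norm and $\varepsilon>0$ is arbitrary.

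| Quantity bounded | Polynomial time | Not polynomial time | Assumption |
|---|---|---|---|
| $\Vert A\Vert_p$, $1\le p<2$ | $O((\log n)^{1/p})$ | $(\log n)^{1/p+\varepsilon}$ | SH |
| $\Vert A\Vert_p$, $2\le p<\infty$ | $O(n^{2/p-1})$ | $\omega(n^{2/p-1})$ | FPT $\ne$ W[1] |
| largest column norm | $O(n^{-1/2})$ | $\omega(n^{-1/2})$ | FPT $\ne$ W[1] |
| $\Vert A\Vert_\infty$ | $O(1/n)$ | $n^{-1+\varepsilon}$ | RP $\ne$ NP |

### 1.1. Related work.

An RBM is an Ising model on a bipartite graph. Let $J$ be the interaction matrix of an Ising model and let $B=\|J\|_F^2$.

Glauber dynamics mixes rapidly when the spectrum of $J$ lies in an interval of length less than 1 (Eldan et al., 2022). The closest algorithm to ours, due to Koehler, Lee and Risteski (2022), allows some eigenvalues outside such an interval. For $B\le n$ it takes time $n^{O(B+1)}$, which already gives the algorithmic entries in the last three rows of the table. They ask whether the factor $\log n$ in the exponent of their running time can be removed. Theorem 15 shows that it cannot be removed entirely, even when $\|J\|_{\rm op}$ is bounded, unless FPT $=$ W[1]. Theorem 1 shows what can replace $B\log n$.

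Jain, Koehler and Risteski (2019) approximate $\ln Z$ to within $o(n)$ in subexponential time whenever $B=o(n)$. Since $H\le B\ln(en/B)$, we obtain sampling and $(1+\varepsilon)$-approximation of $Z$ in subexponential time throughout that regime. Appendix A proves this for all Ising models.

Sly (2010) used coexisting phases to encode Boolean variables. Galanis, Kalavasis and Kandiros (2024) used this method to prove NP-hardness when the spectral interval is longer than 1; see also Galanis, Štefankovič and Vigoda (2026). These reductions, like that of Jain et al., spend at least a constant amount of $B$ on each bit. Ours stores $\Omega(\log n)$ bits at that price. We know of no earlier lower bound that applies to an arbitrary profile.

### 1.2. Our approach.

Both bounds express one principle: a unit of squared weight, spread over columns of squared norm $\gamma$, can store about $\ln(1/\gamma)$ bits.

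The algorithm follows Koehler et al. in enumerating a few linear statistics of $x$ and treating the rest variationally. The new point is the choice of statistics. We run the online PCA procedure of Boutsidis et al. (2015) on the columns of $A$, *from lightest to heaviest*. The range of each statistic can then be charged to the entropy of columns that precede it. This approximates $Z_\theta$ within a factor $2^{O(H)}$, and the method of Sinclair and Jerrum (1989) removes the error.

The lower bounds use a rank-two gadget with rotational symmetry, related to the ring model of Ben-Yishai et al. (1995). Its magnetization has length bounded away from zero but is free to point in many directions. We show that the direction can be read and tested using weights of negligible total size.

## 2. Background and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $A_j$ for column $j$ of $A$. When the biases vanish we write $Z_A$ and $\mathrm{RBM}_A$. The formula $f_\theta(x)=e^{b^Tx}\prod_i2\cosh(a_i+(Ax)_i)$ shows that evaluation at any $x$ is equivalent to approximating $Z_\theta$, as Long and Servedio observed.

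The function $\eta$ is nondecreasing and concave with $\eta(0)=0$, so it is subadditive. It satisfies $\eta(c)\ge\min(c,1)$ and

$$\eta(c)=\int_0^\infty\min(c,e^{-t})\,dt.\tag{1}$$

Let $y$ have independent, mean-zero coordinates, each confined to an interval of length 2. Hoeffding's lemma gives

$$\mathbb E\,e^{u^Ty}\le e^{|u|^2/2}.\tag{2}$$

If $\|M\|_{\rm op}\le1/2$ and $G$ is a standard Gaussian vector, it follows that

$$\mathbb E\,e^{|My|^2}=\mathbb E\,e^{\sqrt2G^TMy}\le\mathbb E\,e^{|M^TG|^2}=\det(I-2MM^T)^{-1/2}\le e^{2\|M\|_F^2}.\tag{3}$$

We also use $u^2/2-u^4/12\le\ln\cosh u\le\min(u^2/2,|u|)$.

Our hypotheses are understood to hold against randomized algorithms. **FPT $\ne$ W[1]** says that $k$-Clique on $q$ vertices has no $F(k)q^{O(1)}$-time algorithm for any computable $F$. **SH** (Stearns & Hunt, 1990) says that 3-SAT with $N$ clauses has no $2^{O(N^{1-\varepsilon})}$-time algorithm for any $\varepsilon>0$. We do not use the Exponential Time Hypothesis; see MIT Hardness Group et al. (2026) on replacing it by SH.

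Inputs are rational, and $|\theta|$ is the input length. We describe computations in real arithmetic. The identities and inequalities we use tolerate exponentially small errors, so polynomially many bits of precision suffice.

## 3. Profiles of Small Entropy are Easy

**Theorem 1** *There are randomized algorithms that, given $\varepsilon>0$ and $\theta=(A,a,b)$ with $A$ obeying $c$,*

- *sample from $\mathrm{RBM}_\theta$ within total variation distance $\varepsilon$, in time $2^{O(H(c))}\mathrm{poly}(|\theta|,\log(1/\varepsilon))$;*
- *evaluate $\mathrm{RBM}_\theta(x)$ within a factor $1+\varepsilon$ with probability $3/4$, in time $2^{O(H(c))}\mathrm{poly}(|\theta|,1/\varepsilon)$.*

Since $\eta$ is nondecreasing, we may take $c_j=|A_j|^2$. Write $H=H(c)$, $B=\sum_jc_j$ and $D=\mathrm{diag}(c)$.

The decomposition in the next lemma is essentially that of Boutsidis et al. (2015). The determinant bound is what we gain by sorting the columns.

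**Lemma 2** *Suppose that $0<c_1\le\dots\le c_n\le\tau\le1$. In polynomial time one can write $A=R+UP$, where $U$ has $r\le B/\tau$ orthonormal columns and*

$$\|R\|_{\rm op}^2\le2\tau,\qquad\|R\|_F^2+\|P\|_F^2=B,\qquad\ln\det(I+PD^{-1}P^T)\le H/\tau .$$

**Proof:** Maintain a list of orthonormal vectors $u_1,u_2,\dots$, initially empty, and a positive semidefinite matrix $C$, initially zero. For $j=1,\dots,n$, do the following.

1. Set $P_{kj}=u_k^TA_j$ for each $u_k$ already listed, and set $R_j=A_j-\sum_kP_{kj}u_k$. For vectors listed later, $P_{kj}=0$.
2. Add $R_jR_j^T$ to $C$.
3. Diagonalize $C$. For each eigenpair $(\lambda,u)$ with $\lambda>\tau$, append $u$ to the list and subtract $\lambda uu^T$ from $C$.

After each round, $C$ annihilates all listed vectors and has norm at most $\tau$. Step 2 preserves the first property and raises the norm to at most $2\tau$. Hence the list stays orthonormal, and after round $j$,

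$$\sum_{i\le j}R_iR_i^T=C+\sum_k\lambda_ku_ku_k^T,\qquad\tau<\lambda_k\le2\tau.\tag{4}$$

The terms on the right act on orthogonal subspaces, so $\|R\|_{\rm op}^2\le2\tau$. Pythagoras' theorem in each column gives the Frobenius identity.

Let $j(k)$ be the round in which $u_k$ is listed. Taking traces in (4) gives $k\tau<c_1+\dots+c_{j(k)}$. In particular $r\le B/\tau$.

Divide $[0,B]$ into consecutive intervals of lengths $c_1,\dots,c_n$, and let $\phi$ equal $\ln(1/c_j)$ on the $j$th. The function $\phi$ is nonnegative and nonincreasing. It is therefore at least $\ln(1/c_{j(k)})$ on $[(k-1)\tau,k\tau]$, which gives

$$\tau\sum_k\ln(1/c_{j(k)})\le\int_0^B\phi=H-B.$$

Row $k$ of $P$ is supported on columns $j>j(k)$, and these have $c_j\ge c_{j(k)}$. So the $k$th diagonal entry of $I+PD^{-1}P^T$ is at most $(1+\sum_jP_{kj}^2)/c_{j(k)}$. By Hadamard's inequality, the log-determinant is at most $B+(H-B)/\tau\le H/\tau$. □

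Apply Lemma 2 with $\tau=1/8$. For $t\in\mathbb R^r$ define

$$E_t(h,x)=a^Th+h^TAx+b^Tx-|Px-t|^2,\qquad Z_t=\sum_{h,x}e^{E_t(h,x)}.$$

**Lemma 3** *In polynomial time one can compute $\ln Z_t$ to within $2B+1$.*

**Proof:** The homogeneous quadratic part of $E_t$ is $Q(h,x)=h^TAx-|Px|^2$. Since $|Ax|\le|Rx|+|Px|$, we have

$$\tfrac12|Ax|^2-|Px|^2\le|Rx|^2\le\tfrac14|x|^2.\tag{5}$$

Thus $Q(h,x)\le\frac12|h|^2+\frac14|x|^2$ for all real $h,x$.

For $\mu\in[-1,1]^{m+n}$, let $\mathrm{Ent}(\mu)$ be the Shannon entropy of the product distribution on signs with mean $\mu$. Its Hessian is at most $-I$. Hence $E_t(\mu)+\mathrm{Ent}(\mu)$ is concave, and convex programming finds its maximum $F_t$ to within 1.

The entropy has infinite slope at the boundary, so a maximizer $\mu$ is interior and satisfies $\nabla E_t(\mu)=\operatorname{artanh}\mu$. The product distribution $\nu$ with this mean has

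$$\ln\nu(v)=-\mathrm{Ent}(\mu)+(v-\mu)^T\operatorname{artanh}\mu .$$

Expanding $E_t$ around $\mu$ therefore gives

$$Z_t=e^{F_t}\,\mathbb E_{v\sim\nu}\,e^{Q(v-\mu)}.\tag{6}$$

By Jensen's inequality the expectation is at least $e^{-\|P\|_F^2}\ge e^{-B}$. For an upper bound, let $y$ be the visible part of $v-\mu$. Average over the hidden part using (2), and then apply (5) and (3):

$$\mathbb E\,e^{Q(v-\mu)}\le\mathbb E\,e^{|Ay|^2/2-|Py|^2}\le\mathbb E\,e^{|Ry|^2}\le e^{2B}.\qquad\square$$

**Lemma 4** *For every RBM, $Z_\theta$ can be approximated deterministically within a factor $2^{O(H+1)}$ in time $2^{O(H)}\mathrm{poly}(|\theta|)$.*

**Proof:** At most $8H$ columns have $c_j>1/8$. Enumerate the values of those visible units and absorb them into the hidden biases. Units with zero columns factor out. We may thus assume $0<c_j\le1/8$ for all $j$, so that $B\le H$ and Lemma 2 applies.

Replace $(U,P)$ by $(UO^T,OP)$, with $O$ orthogonal, so that $\Sigma=I+PD^{-1}P^T$ is diagonal, with entries $\sigma_k\ge1$. For $M=PD^{-1/2}$ we have $M^T(I+MM^T)^{-1}M\preceq I$. Hence every $x\in\{-1,1\}^n$ satisfies

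$$(Px)^T\Sigma^{-1}(Px)\le x^TDx=B.$$

The integer vector $t$ nearest to $Px$ has $|Px-t|^2\le r/4\le2B$. By the triangle inequality it belongs to

$$\mathcal T=\Big\{t\in\mathbb Z^r:\sum_kt_k^2/\sigma_k\le6B\Big\}.$$

This set can be listed coordinate by coordinate, and

$$|\mathcal T|\le e^{6B}\prod_k\sum_{i\in\mathbb Z}e^{-i^2/\sigma_k}\le e^{6B}3^r\sqrt{\det\Sigma}=2^{O(H)}.$$

Finally, $e^{-2B}Z_\theta\le\sum_{t\in\mathcal T}Z_t\le|\mathcal T|Z_\theta$. Apply Lemma 3 to each term. □

### 3.1. Proof of Theorem 1

We recall the argument of Sinclair and Jerrum (1989) to make its dependence on $H$ explicit.

For a prefix $u$ of a visible string, let $Z(u)$ be the sum of $f_\theta(x)$ over the extensions $x$ of $u$. Fixing a prefix deletes columns and changes biases, so it does not increase the entropy. Lemma 4 therefore gives estimates $\hat Z(u)$ within a factor $K=2^{O(H+1)}$. For complete strings use $\hat Z(x)=f_\theta(x)$.

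Consider the lazy random walk on the tree of prefixes in which the edge above $u$ has weight $\hat Z(u)$. The total edge weight is at most $nKZ_\theta$. In the stationary distribution, the leaves have total mass at least $1/(2nK)$ and are distributed proportionally to $f_\theta$. The root has mass at least $1/(2nK^2)$.

The weighted degrees in the subtree rooted at a non-root vertex $u$ sum to at most $2nKZ(u)\le2nK^2\hat Z(u)$. For any cut, the side that omits the root is covered by the subtrees below the cut edges. So the conductance is $\Omega(1/(nK^2))$.

By Cheeger's inequality, the walk from the root is within $\delta$ of stationarity after $\mathrm{poly}(n,K)\log(1/\delta)$ steps. Take $\delta=\varepsilon/(16nK)$, run $O(nK\log(2/\varepsilon))$ such walks, and return the first endpoint that is a leaf (or any string if there is none). This proves the first claim.

For the second, use the sampler to estimate successive conditional probabilities, always fixing the empirically more likely bit (Jerrum et al., 1986). Polynomially many samples determine the probability of the resulting string within $1+\varepsilon$. This determines $Z_\theta$ within the same factor. □

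## 4. Small Weights can Encode Large Alphabets

All our reductions have the following form.

**Definition 5** *A reduction with* margin $g$ *maps an instance of a decision problem to two matrices $A,A^0$ such that:*

- *the answer can be computed in polynomial time from approximations of $Z_A$ and $Z_{A^0}$ within a factor $e^{g/6}$;*
- *there is a polynomial-time test that accepts no string for a no-instance, and accepts $x\sim\mathrm{RBM}_A$ with probability at least $1-e^{-g/2}$ for a yes-instance.*

**Definition 6** *A* $q$-system *has $r$ variables with values in $[q]$ and a multiset $\mathcal E$ of constraints. Each constraint lists the allowed value pairs for two distinct variables, and each variable occurs in at most $q$ constraints. An assignment is* good *if it violates fewer than $r/q$ constraints. Yes-instances are satisfiable, and no-instances have no good assignment.*

### 4.1. The construction

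Fix $\lambda\in(1,2]$. Throughout this section, $q$ is sufficiently large in terms of $\lambda$. Choose a real $\kappa$ and integers $\ell,s$ with

$$\kappa\ge q^2,\qquad\ell\ge q^7\kappa,\qquad s\ge q^7\ell,\qquad6q\mid s.\tag{7}$$

All biases are zero. Each visible unit $j$ has a *size* $w_j\in[0,s^{-1/2}]$. The sizes are arbitrary subject to the conditions below. This freedom will let us fit the construction into any profile.

**Wheels.** Each variable has its own set of visible units, with $\sum_jw_j^2=1$. The set is partitioned into *orbits* of $6q$ units of equal size. The units of an orbit have labels $\zeta_j$ that run through the $6q$th roots of unity. Put

$$z=s^{-1/2}\sum_jw_j\zeta_jx_j\in\mathbb C.$$

For each $6q$th root of unity $\zeta$, add

- $s/(6q)$ hidden *core* units with input $2\lambda\operatorname{Re}(z\bar\zeta)$;
- $\ell$ hidden *readers* with input $q^2\operatorname{Im}(z\bar\zeta)$.

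These inputs are linear in $x$, and their coefficients are the weights. We call this gadget a *wheel*.

For the wheel of variable $u$ and for $0\le\alpha\le q$, let $Y^u_\alpha$ be the average of the readers with $\zeta=e^{\mathrm i\pi\alpha/q}$. For $\alpha\in[q]$, put $\Delta^u_\alpha=(Y^u_{\alpha-1}-Y^u_\alpha)/2$.

**Testers.** A *tester* for a linear form $L$ in the readers is a new set of visible units with $\sum_jw_j^2=\kappa/\ell$. Its unit $j$ has input $w_j\sqrt\ell\,L$.

Consider a constraint on $(u,v)$ and a pair $(\alpha,\beta)\in[q]^2$. If the pair is allowed, add one tester for $\Delta^u_\alpha+\Delta^v_\beta$. Otherwise add two testers, one for $\Delta^u_\alpha$ and one for $\Delta^v_\beta$. There are at most $2q^2|\mathcal E|\le q^3r$ testers. Each form has $|L|\le2$ and involves at most $4\ell$ readers, with coefficients $\pm1/(2\ell)$.

Let $A$ be the resulting matrix. Let $A^0$ be $A$ with the tester columns set to zero.

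**Theorem 7** *This construction is a reduction from $q$-systems with margin $g=\kappa r/q$. It uses at most $2rs$ hidden units, and $|A_j|^2\le9w_j^2$ for every $j$.*

### 4.2. Analysis of the gadgets

Write $\Pr_0$ and $\mathbb E_0$ for the joint distribution of visible and hidden units under $A^0$. The wheels are independent under this distribution.

**Lemma 8** *There is $\rho=\rho(\lambda)>0$ such that, for each wheel and each integer $k$,*

$$\Pr_0\Big[\,|z|\ge\rho,\ \arg z\in\big[\tfrac{k\pi}{3q},\tfrac{(k+1)\pi}{3q}\big)\Big]\ge\frac1{12q}.$$

**Proof:** The visible marginal of the wheel is proportional to $W(z)$, the product of $\cosh(\text{input})$ over its hidden units. Cyclically shifting every orbit rotates $z$ by $\pi/(3q)$ and preserves $W$. So it suffices to prove $\Pr_0[|z|\ge\rho]\ge1/2$.

For $0<\epsilon<1$, let $\nu$ be the product distribution with means $\mu_j=\epsilon\sqrt s\,w_j\operatorname{Re}\zeta_j$. Then $|\mu_j|\le\epsilon$, $\sum_j\mu_j^2=s\epsilon^2/2$ and $\mathbb E_\nu z=\epsilon/2$. The relative entropy of $\nu$ from the uniform distribution is at most

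$$\sum_j(\mu_j^2/2+\mu_j^4)\le s(\epsilon^2/4+\epsilon^4/2).$$

The function $\ln W$ is convex, and the readers contribute nonnegatively to it. The Gibbs variational inequality and Jensen's inequality give

$$\ln\mathbb E_{\rm unif}W\ge s\Big(\frac{\lambda^2\epsilon^2}4-\frac{\lambda^4\epsilon^4}{12}-\frac{\epsilon^2}4-\frac{\epsilon^4}2\Big)=:s\xi.$$

Since $\lambda>1$, we can fix $\epsilon$ so that $\xi>0$. On the other hand, if $|z|<\rho$ then

$$\ln W\le s\lambda^2\rho^2+6q^3\ell\rho\le s\xi/2,$$

provided $\rho$ is a small enough constant. Thus $\Pr_0[|z|<\rho]\le e^{-s\xi/2}\le1/2$. □

From now on $x$ denotes the visible units of the wheels, and $\bar\Delta=\mathbb E_0[\Delta\mid x]$.

**Lemma 9** *For every $x$ and $u$ we have $\sum_\alpha|\bar\Delta^u_\alpha|\le1$. For each $\alpha\in[q]$, with $\Pr_0$-probability at least $1/(12q)$, the vector $\bar\Delta^u$ is within $e^{-\Omega(q)}$ of the $\alpha$th standard basis vector in every coordinate.*

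**Proof:** We have $\mathbb E_0[Y^u_\alpha\mid x]=y(\pi\alpha/q)$, where

$$y(\varphi)=\tanh\big(q^2|z|\sin(\arg z-\varphi)\big).$$

The total variation of $y$ over a period is at most 4, and $y(\varphi+\pi)=-y(\varphi)$. Its variation on $[0,\pi]$ is therefore at most 2, which proves the first claim.

By Lemma 8, with probability at least $1/(12q)$ we have $|z|\ge\rho$ with $\arg z$ in the middle third of $[\pi(\alpha-1)/q,\pi\alpha/q]$. Then $\sin(\arg z-\pi\beta/q)$ is at least $2/(3q)$ for $0\le\beta<\alpha$, and at most $-2/(3q)$ for $\alpha\le\beta\le q$. The corresponding values of $y$ are within $e^{-\Omega(q)}$ of $1$ and $-1$. □

Let $S(\Delta)=\frac12\sum L^2$, where the sum is over all testers. Expanding the squares gives

$$S(\Delta)=\sum_{(u,v)\in\mathcal E}\Big[\frac q2\big(|\Delta^u|^2+|\Delta^v|^2\big)+\sum_{(\alpha,\beta)\text{ allowed}}\Delta^u_\alpha\Delta^v_\beta\Big].\tag{8}$$

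Let $T=\sum\ln\cosh(w_j\sqrt\ell L)$, where the sum is over all tester units, and let $\Phi(x)=\mathbb E_0[e^T\mid x]$. Summing out the tester units shows that $Z_A/Z_{A^0}=\mathbb E_0\Phi$. It also shows that the law of $x$ under $A$ is $\Pr_0[x]\Phi(x)/\mathbb E_0\Phi$.

**Lemma 10** *For every $x$, $\ln\Phi(x)=\kappa S(\bar\Delta)+O(g/q)$.*

**Proof:** Replacing $\ln\cosh u$ by $u^2/2$ turns $T$ into $\kappa S(\Delta)$. The error for one tester is at most $\frac{16}{12}\ell^2\sum_jw_j^4\le2\kappa\ell/s$. By (7), the total error is $O(g/q)$.

Given $x$, the readers are independent and each form $L$ has variance at most $1/\ell$. Hence

$$0\le\kappa\,\mathbb E_0[S(\Delta)\mid x]-\kappa S(\bar\Delta)\le\kappa q^3r/\ell=O(g/q).$$

Flipping one reader changes at most two coordinates of $\Delta$, each by $1/\ell$. Each coordinate occurs in at most $q^2$ testers, so $S$ changes by at most $4q^2/\ell$. At most $2q\ell r$ readers affect $S$. Jensen's inequality and the exponential form of the bounded differences inequality (McDiarmid, 1989) give

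$$0\le\ln\mathbb E_0[e^{\kappa S}\mid x]-\kappa\,\mathbb E_0[S\mid x]\le\frac{2q\ell r}8\Big(\frac{4\kappa q^2}\ell\Big)^2=\frac{4\kappa^2q^5r}\ell\le\frac{4g}q.\qquad\square$$

### 4.3. Proof of Theorem 7

There are $r(s+6q\ell)\le2rs$ hidden units. A wheel column has squared norm $(2\lambda^2+3q^5\ell/s)w_j^2\le9w_j^2$. A tester column has squared norm at most $w_j^2$.

Given $x$, increase each vector $(|\bar\Delta^u_\alpha|)_\alpha$ to a probability vector, which Lemma 9 allows. Apply the method of conditional expectations to independent draws from these vectors. By (8), this yields in polynomial time an assignment $\sigma(x)$ with

$$S(\bar\Delta)\le q|\mathcal E|+\#\{\text{constraints satisfied by }\sigma(x)\}.$$

Our test accepts when $\sigma(x)$ is good. Put $S^*=(q+1)|\mathcal E|$. Lemma 10 gives

$$\ln\Phi(x)\le\kappa S^*-0.9g\quad\text{whenever the test rejects.}\tag{9}$$

For a no-instance the test always rejects, so $\ln(Z_A/Z_{A^0})\le\kappa S^*-0.9g$.

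For a yes-instance, fix a satisfying assignment. By Lemma 9, with $\Pr_0$-probability at least $(12q)^{-r}$, every $\bar\Delta^u$ is exponentially close to the basis vector of its assigned value. In that event $S(\bar\Delta)\ge S^*-rq^3e^{-\Omega(q)}$. Since $g\ge qr$, the loss $r\ln(12q)$ is $o(g)$ as $q\to\infty$. Hence

$$\ln(Z_A/Z_{A^0})\ge\kappa S^*-0.1g.\tag{10}$$

The two cases are separated by $0.8g$, and the given approximations determine the logarithm of the ratio to within $g/3$. By (9) and (10), the test rejects a sample for a yes-instance with probability at most $e^{-0.8g}$.

Finally, round the weights toward zero, so finely that every exponent $h^TAx$ changes by at most $1/100$. All the assertions of the theorem survive. □

## 5. Every Profile of Large Entropy is Hard

**Theorem 11** *There is a constant $C$ and a polynomial-time reduction with margin at least $6$ that does the following. Its input is a profile $c$ of length $n$ with $H=H(c)\ge C\ln(2n)$, together with a 3-CNF formula having at most $H/(\ln H)^C$ clauses. Its output is a pair of $n\times n$ matrices obeying $c$.*

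Thus evaluation within a factor 2, or simulation within distance $1/2$, decides the formula. We use the quasi-linear PCP theorem, in its standard bounded-occurrence clause–variable form.

**Theorem 12 (Dinur, 2007; Ben-Sasson & Sudan, 2008)** *There are constants $d_0,\delta_0>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to systems of binary constraints on $N(\log N)^{O(1)}$ variables. The alphabet has size at most $8$, and the constraint graph is bipartite with degrees between $1$ and $d_0$. Satisfiable formulas give satisfiable systems. For unsatisfiable formulas, every assignment violates at least a $\delta_0$ fraction of the constraints.*

We first find a single scale that accounts for almost all of the exponent. Let $M(t)=\sum_j\min(c_j,e^{-t})$.

**Lemma 13** *Fix an integer $t_0\ge1$. If $C$ is large enough and $H\ge C\ln(2n)$, then some integer $t\ge t_0$ has $M(t)\ge120$ and $tM(t)=\Omega(H/\ln H)$.*

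**Proof:** The function $M$ is nonincreasing. By (1), $tM(t)\le H\le\sum_{i\ge0}M(i)$ for every $t$. Let $\Lambda$ be the largest value of $tM(t)$ over integers $t\ge t_0$ with $M(t)\ge120$, or zero if there are none. We bound the sum in three parts.

Since $M(i)\le ne^{-i}$, the terms smaller than 120 contribute $O(\ln(2n))$. The remaining terms with $i\ge t_0$ have $i\le H$ and $M(i)\le\Lambda/i$, so they contribute $O(\Lambda\ln H)$. Each term with $i<t_0$ is at most $e^{t_0}M(t_0)=O(\Lambda+1)$. Thus $H=O(\Lambda\ln H+\ln(2n))$. □

### 5.1. Proof of Theorem 11

Take $t$ from Lemma 13, with $t_0$ a large constant. It can be found by search, since $t\le\ln n$. Let $q$ be the largest integer with $6q^{16}\le e^t$, and set

$$\lambda=2,\qquad\kappa=q^2,\qquad\ell=q^9,\qquad s=6q^{16}.$$

These values satisfy (7).

Apply Theorem 12 to the formula, obtaining $V$ variables. On each side of the bipartite graph, merge the variables into groups of $d=\lfloor\log_8q\rfloor=\Omega(t)$, with at most one smaller group. Regard each group as a variable over $[q]$, letting surplus values violate all its constraints.

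This gives $r\le V/d+2$ variables, each in at most $d_0d\le q$ constraints. If the formula is unsatisfiable, every assignment violates at least $\delta_0V/2\ge r/q$ constraints. So we have a $q$-system with the correct answer. For $C$ large enough, Lemma 13 gives $V\le dM(t)/60$, and hence $r\le M(t)/30$.

It remains to choose the sizes. Start with $w_j^2=\min(c_j,e^{-t})/9\le1/s$. Call $\sum w_j^2$ the *mass* of a set of units; the total mass is $M(t)/9\ge10r/3$.

Sort the units by decreasing size and cut them into runs of $6q$. Discard an incomplete last run, and lower every size to the minimum in its run. Each lowered run has at least the original mass of the next run. The total loss is therefore at most the mass of the first run, which is at most $6q/s=q^{-15}$. Mass at least $3r$ remains.

Assign whole runs to each wheel until its mass reaches 1, and to each tester until its mass reaches $\kappa/\ell=q^{-7}$. No target is exceeded by more than a factor 2, so this uses mass at most $2r+2q^{-4}r\le3r$. Scale each gadget down to its exact target. The runs serve as the orbits.

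Theorem 7 now gives margin $qr\ge6$ and $|A_j|^2\le9w_j^2\le c_j$. Since $n\ge sM(t)\ge30rs$, there are fewer than $n$ hidden units. Fill the unused rows and columns with zeros. □

**Corollary 14** *Assume SH. Let $c^{(n)}$ be profiles of length $n$, computable in time $\mathrm{poly}(n)$, whose entropies satisfy $H_n\ge(\ln n)^{1+\varepsilon}$ for some $\varepsilon>0$ and all large $n$. Then $n\times n$ RBMs obeying $c^{(n)}$ cannot be evaluated within a factor $2$, or simulated within distance $1/2$, in polynomial time. If also $H_{n+1}=O(H_n)$, then neither task can be done in time $2^{H_n^{1-\delta}}\mathrm{poly}(n)$ for any $\delta>0$.*

**Proof:** Fix $\gamma>0$ small in terms of $\varepsilon$ and $\delta$. Given a formula with $N$ clauses, search for the least $n$ with $H_n\ge N^{1+\gamma}$. Then $\ln n=O(N^{(1+\gamma)/(1+\varepsilon)})$, and Theorem 11 applies when $N$ is large. A $\mathrm{poly}(n)$-time algorithm would therefore contradict SH. Under the additional condition we have $H_n=O(N^{1+\gamma})$, so the second running time would contradict SH as well. □

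## 6. Every Unbounded Amount of Weight is Hard

Reducing from Clique removes the slack in Corollary 14 for evenly spread weights. It also rules out much coarser approximations.

**Theorem 15** *For every $\delta\in(0,1)$ and $p\in[2,\infty)$ there is a constant $C$ with the following property. For any $n\ge q^C$, the $k$-Clique problem on $q\ge2$ vertices reduces in time $\mathrm{poly}(n)$ to $n\times n$ matrices, with margin at least $6n^{1-\delta}$. Each of the two matrices:*

1. *is the sum of a matrix of rank $2k$ and operator norm $1+\delta$, and a matrix whose singular values sum to at most $\delta$;*
2. *has squared column norms at most $27k/n$;*
3. *has entrywise $\ell_p$ norm at most $13k\,n^{2/p-1}$, and entries of magnitude at most $n^{-1+\delta}$.*

**Proof:** We may assume $2\le k\le q$, and we add isolated vertices to make $q$ large. Use $r=k$ variables, and require every two of them to name adjacent vertices. This is a $q$-system whose good assignments are exactly the ordered $k$-cliques.

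Set $\lambda=1+\delta$, $\kappa=n^{1-\delta/2}$ and $\ell=\lceil n^{1-\delta/8}\rceil$. Let $s$ be the largest multiple of $6q$ that is at most $n/(2k)$. Give each wheel $s$ units of equal size, and each tester $n'=\lfloor n/(2q^3k)\rfloor$ units of equal size.

For large $C$, condition (7) holds, $s\ge n/(3k)$, and all sizes are at most $s^{-1/2}$. Each layer has at most $n$ units, and we pad with zeros. Theorem 7 gives margin $\kappa k/q\ge6n^{1-\delta}$ and squared column norms at most $9/s\le27k/n$.

Write $A=A'+A''$, where $A'$ consists of the core rows. The block of $A'$ for one wheel has entries $(2\lambda/s)\operatorname{Re}(\zeta_j\bar\zeta)$. It has two nonzero singular values, both equal to $\lambda$. The entries of $A'$ are at most $12k/n$ in magnitude.

The matrix $A''$ has two kinds of nonzero entries. The weights between wheels and readers are at most $q^2/s\le3q^3/n$, and they lie in at most $6q^2\ell$ rows. The tester weights are at most $\sqrt{\kappa/n'}/(2\ell)\le q^{O(1)}n^{-1-\delta/8}$. Consequently

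$$\|A''\|_p\le q^{O(1)}n^{-\delta/(8p)}\,n^{2/p-1},\qquad\|A''\|_F\le q^{O(1)}n^{-\delta/16}.$$

The wheel columns of $A''$ span at most $2k$ dimensions, and the tester columns span at most $qk$. So the singular values of $A''$ sum to at most $q^{O(1)}n^{-\delta/16}$. All the bounds follow for large $C$. They hold for $A^0$ too, and rounding errors can be absorbed in $A''$. □

**Corollary 16** *All entries of the table in Section 1 hold, where $\omega(\cdot)$ denotes multiplication by any computable, nondecreasing, unbounded function. Hardness in the first row holds for factor $2$ and distance $1/2$. In the other rows it holds for factor $\exp(n^{1-\delta})$, for any $\delta>0$, and for distance $1-1/n$.*

**Proof:** For $p<2$ we have $\eta(t^2)=O(|t|^p)$, so subadditivity gives $H=O(\|A\|_p^p)$. In the other rows, the tractable bounds imply $B=O(1)$, and concavity gives $H\le n\,\eta(B/n)=O(\log n)$. Theorem 1 therefore gives all the algorithms.

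For hardness in the first row, apply Theorem 7 directly to the system from Theorem 12. Take $q,\kappa,\ell,s$ constant, with constantly many units in each gadget. The matrices have $N(\log N)^{O(1)}$ nonzero entries, each of magnitude $O(1)$. Pad them to dimension $n=\lceil\exp(N^{1-\gamma})\rceil$. For small $\gamma>0$ their $\ell_p$ norms are at most $(\log n)^{1/p+\varepsilon}$, and a polynomial-time algorithm contradicts SH.

For the middle rows, let $\psi$ be the unbounded factor. Apply Theorem 15 with the least $n\ge q^C$ such that $\psi(n)\ge13k$. Then $n\le F(k)q^C$ for a computable $F$. An evaluator decides the instance directly. A sampler within distance $1-1/n$ passes the test on a yes-instance with probability at least $1/(2n)$, so $O(n)$ samples decide it. Either algorithm would make Clique fixed-parameter tractable.

For the last row, Theorem 15 with $\delta\le\varepsilon$ and $n=\lceil q^C\rceil$ is a polynomial-time reduction from Clique. □

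## 7. Discussion

Small weights do make RBMs tractable, and for per-unit budgets the right measure of smallness is entropy. The same results hold for budgets on the hidden units. Transposing $A$ preserves the partition function, and one conditional sampling step converts a sample of either layer into a sample of the other.

The results also distinguish between regularizers. A weight-decay penalty of value $B$ guarantees time $n^{O(B+1)}$, and the exponent must grow with $B$ unless FPT $=$ W[1]. The slightly stronger penalty $\sum_j\eta(|A_j|^2)$ guarantees time singly exponential in its value, times a fixed polynomial. Whether it is useful in training is an empirical question, since our bounds are worst-case and our algorithm is not Gibbs sampling.

Two gaps remain. Theorem 11 loses a polylogarithmic factor in $H$, from the PCP theorem and from the use of a single scale. For $\|A\|_\infty$ we determine the threshold only up to a factor $n^{o(1)}$, because the readers use a few rows of unusually large entries.

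## A. Extension of Theorem 1 to all Ising models

**Theorem 17** *Let $J$ be symmetric with zero diagonal, and suppose that $J$ obeys $c$. Then Theorem 1 holds for the distribution on $\{-1,1\}^n$ proportional to $\exp(\frac12x^TJx+b^Tx)$.*

**Proof:** Put $\tau=1/128$. Enumerate the $O(H)$ spins whose columns have squared norm above $\tau$. Deleting these spins only shrinks the other columns. After factoring out isolated spins, Lemma 2 gives $J=R+UP$.

Define $Z_t$ using the penalty $|Px-t|^2/\tau$. The proofs of Lemma 4 and Theorem 1 then change only in their constants, so it suffices to prove Lemma 3 with error $O(B+1)$.

The quadratic part of the exponent satisfies

$$Q(y)=\tfrac12y^TJy-|Py|^2/\tau\le y^TWy,\qquad W=\tfrac14(R+R^T)+\tfrac\tau{16}UU^T.$$

Here $\|W\|_{\rm op}\le\sqrt\tau<1/2$ and $\|W\|_F^2=O(B)$. The variational problem is therefore concave, and (6) holds. Since $J$ has zero diagonal, Jensen's inequality bounds the expectation in (6) below by $e^{-B/\tau}$.

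The zero diagonal also gives $\sum_j|R_{jj}|=\sum_j|(UP)_{jj}|\le\|U\|_F\|P\|_F=O(B)$. As $|y_j|\le2$, the diagonal of $W$ contributes $O(B)$ to $y^TWy$.

Let $W_0$ be the off-diagonal part of $W$. Then $\|W_0\|_{\rm op}\le2\sqrt\tau$, so $\|\sqrt8\,W_0\|_{\rm op}\le1/2$. The decoupling inequality (Vershynin, 2018, Theorem 6.1.1) states that $\mathbb E\,F(y^TW_0y)\le\mathbb E\,F(4y^TW_0y')$ when $F$ is convex, $y$ has independent mean-zero coordinates, and $y'$ is an independent copy of $y$. Together with (2) and (3), it gives

$$\mathbb E\,e^{y^TW_0y}\le\mathbb E\,e^{8|W_0y|^2}\le e^{16\|W_0\|_F^2}=e^{O(B)}.\qquad\square$$
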